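\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Near}{\operatorname{Near}}

\title{\textbf{\Large Priority Colorful $k$-Supplier: Constant-Factor Fair Clustering without Extra Centers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The priority colorful $k$-supplier problem combines individual and group fairness in clustering with outliers. Every client has its own service radius, each of $c$ groups has a coverage quota, and at most $k$ centers may be opened. Chekuri and Song obtained a $17$-approximation that opens $2c-1$ extra centers. With the budget enforced, no constant factor was known for arbitrary radii, even with two groups. In this paper, we give a randomized polynomial-time algorithm for every fixed $c$ that respects the budget, meets every quota, and has approximation factor $\min\{32c-2,414\}$. The factor is thus bounded independently of the number of groups. The algorithm also handles any linear matroid constraint on the centers, for which the previous factor was $O(2^c)$ even when all radii are equal. The construction partitions the clients into cells and selects cells by solving an exact path-packing problem. A greedy partition whose group weights change only a bounded number of times makes all coverage deficits small, and a random coarsening then removes them. The result extends to lotteries that meet the quotas in every outcome and give each client a prescribed probability of service, up to an arbitrarily small additive error.
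\end{abstract}

\section{Introduction}

Clustering methods often discard some data points so that a few outliers cannot determine the solution. When the points represent people, this raises two fairness concerns. First, a single notion of acceptable distance may not suit everyone, which motivates a separate radius for each client \citep{JKL20,HLPST19}. Second, the discarded points may come disproportionately from one demographic group, which motivates a separate coverage quota for each group \citep{BIPV19}. Imposing both requirements on a set of $k$ centers gives the priority colorful $k$-supplier problem \citep{CS24}.

Each requirement can be handled by itself. \citet{BCCN21} gave a constant-factor approximation for individual radii with one quota. \citet{AAKZ22} and \citet{JSS22} gave constant-factor approximations for a fixed number of quotas with one radius. For the combined problem with $c$ groups, \citet{CS24} obtained a factor of $17$ by opening $k+2c-1$ centers. They kept the budget of $k$ only for two groups in which all members of a group share a radius.

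The extra centers cannot simply be closed afterwards. Closing one may uncover many members of a group, and no bounded increase in the radii need restore the quota. The existing remedies for a common radius exploit the fact that a center serves one ball. With individual radii, the same center serves clients at many distance scales, and it may be redundant at one scale while being indispensable at another.

We show that no extra centers are needed. Our approach treats each distance scale separately. At every scale, we partition the clients into cells of small radius, so that each center of an optimal solution can trade its ball for a few nearby cells. The cells assigned to one center form a path through the scales, as in the framework of \citet{BCCN21}, and a determinant finds disjoint paths that meet all quotas. Using one partition per group already gives the factor $32c-2$.

Removing the dependence on $c$ is the main step. We measure the deficit of each group against its \emph{surplus}, the additional weight that the optimal centers could cover after a bounded shift and enlargement. We then build one greedy partition for all groups, in which every trade gains at least $3/2$ times what it loses under the current group weights. A potential argument shows that $O(c^5)$ changes of these weights reduce every deficit to a small fraction of the corresponding surplus, so all schedules of changes can be enumerated. Finally, we merge cells at random. Merging never loses a selected client, and a second cell per center and scale collects enough of every surplus to cancel every deficit. The resulting factor is $414$ for all $c$.

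Section~\ref{sec:model} formulates the problem, reviews earlier results, and states the main theorem. Section~\ref{sec:cells} converts cells into centers and proves the linear bound. Section~\ref{sec:two} proves the bound that is independent of $c$. Section~\ref{sec:why} explains why this proof must try several partitions. Section~\ref{sec:lottery} extends the result to lotteries, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation and preliminaries}\label{sec:model}

Consider a finite set $C$ of clients and a finite set $F$ of facilities, or candidate centers, in a metric space with distance $d$. Each client $j$ has a radius $r_j>0$. Each group $i=1,\ldots,c$ is described by a weight function $w_i:C\to\mathbb{Z}_{\geq0}$ and a quota $m_i$. In the standard problem, the functions $w_i$ are the indicators of disjoint sets; we allow overlapping and weighted groups. For $X\subseteq C$, write $w_i(X)=\sum_{j\in X}w_i(j)$.

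The permitted sets of centers are the independent sets of a linear matroid on $F$, given by a matrix over the rationals or a finite field. A Vandermonde matrix gives the budget $|S|\leq k$. Partition matroids give separate budgets for different types of centers, as in fair data summarization \citep{KAM19}. Let $N$ denote the input length, with the weights written in unary.

\begin{definition}[$\alpha$-feasibility]
A set $S\subseteq F$ is \emph{$\alpha$-feasible} if it is independent and
\begin{equation}
w_i\bigl(\{j\in C:d(j,S)\leq\alpha\cdot r_j\}\bigr)\geq m_i,\quad i=1,\ldots,c.
\end{equation}
\end{definition}

The objective is to minimize $\alpha$. A positive optimum is one of the ratios $d(j,f)/r_j$, and an optimum of zero can be replaced by a sufficiently small positive number. After trying these values and rescaling the radii, an $\alpha$-approximation only has to find an $\alpha$-feasible set whenever a $1$-feasible set exists. We discard every client $j$ that has no facility within distance $r_j$, which does not affect $1$-feasibility.

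\subsection{The Chekuri--Song theorem}

The best previous guarantee for arbitrary radii and several groups relaxes the number of centers.

\begin{theorem}[\citealp{CS24}]\label{thm:cs}
Consider $c$ disjoint unweighted groups and the budget $|S|\leq k$. If a $1$-feasible set exists, then one can find in polynomial time at most $k+2c-1$ facilities that meet every quota when the radii are multiplied by $17$.
\end{theorem}

\subsection{The exact-budget question}

Theorem~\ref{thm:cs} leaves the following question open.

\begin{question}\label{q:main}
For every fixed number of groups, does priority colorful $k$-supplier admit a polynomial-time constant-factor approximation that opens at most $k$ centers?
\end{question}

Some restriction on $c$ is necessary. With an unbounded number of groups, it is NP-hard to obtain any approximation factor, even for a common radius \citep{AAKZ22}. For every fixed $c$, it is NP-hard to obtain a factor below $3$ \citep{HS86}.

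\subsubsection{Positive results}

Earlier affirmative answers restrict either the groups or the radii.

The first class has one group. \citet{Ple87} introduced individual radii without outliers. With outliers, \citet{BCCN21} obtained a factor of $9$ under a budget or a matroid constraint, and \citet{CS24} improved the factor for a budget to $1+3\sqrt3$.

The second class has one or two radii. For a common radius and $F=C$, \citet{BIPV19} gave an algorithm with extra centers, and \citet{AAKZ22} and \citet{JSS22} removed them with factors $4$ and $3$, respectively. For a common radius and separate facilities, \citet{AVZ22} obtained a factor of $7$ under a knapsack constraint and a randomized factor of $O(2^c)$ under a linear matroid constraint. \citet{CS24} built on that work to obtain a randomized factor of $7$ for two groups with one radius each.

\subsubsection{The main result}

The following theorem answers Question~\ref{q:main} with a single constant for all $c$.

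\begin{theorem}\label{thm:main}
For every fixed $c$, there is a randomized algorithm with running time $N^{O(c^5)}$ that, whenever a $1$-feasible set exists, finds a $414$-feasible set with probability at least $1/2$. If all radii are equal, the set is $103$-feasible.
\end{theorem}

Feasibility can be checked directly, so repetition reduces the failure probability exponentially. The second statement replaces the factor $O(2^c)$ of \citet{AVZ22} by an absolute constant.

\section{From cells to centers}\label{sec:cells}

We first separate the distance scales. Let $\rho_j$ be the smallest integer power of two that is at least $r_j$, so that $r_j\leq\rho_j<2r_j$. The distinct values of $\rho_j$ are the \emph{levels}. If all radii are equal, we rescale the metric so that $r_j=\rho_j=1$.

A \emph{port} is a pair $e=(f,\rho)$ consisting of a facility and a level. Distances to $e$ mean distances to $f$. Define
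\begin{equation}
B(e,a)=\{j\in C:\rho_j=\rho,\ d(j,f)\leq a\cdot\rho\}\quad\text{and}\quad B(e)=B(e,1).
\end{equation}
Balls at different levels are disjoint, and every client lies in some $B(e)$. For $S\subseteq F$, let $Z(S)$ be the set of ports whose facility belongs to $S$, and let
\begin{equation}
I(S)=\bigcup_{e\in Z(S)}B(e).
\end{equation}
If $S$ is $1$-feasible, then $w_i(I(S))\geq m_i$ for every $i$.

Overlaps between balls make $w_i(I(S))$ difficult to optimize. We replace balls by cells whose weights can be added (Section~\ref{sec:systems}), and then construct such cells for one group at a time (Section~\ref{sec:linear}).

\subsection{Cell systems}\label{sec:systems}

\begin{definition}[Cell system]
For positive integers $a$ and $t$, an \emph{$(a,t)$-system} is a collection of \emph{cells}. Each cell $Q$ has a center port $g_Q$ and is a subset of $B(g_Q,a)$. Its level $\rho(Q)$ is the level of $g_Q$. Each cell also has a \emph{side} in $\{1,\ldots,t\}$ and \emph{carries} a set of groups. Cells that carry a common group must be disjoint.
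\end{definition}

The \emph{value} of a collection of cells is the vector whose $i$th coordinate is the total $w_i$-weight of its cells that carry group $i$. A facility $f$ \emph{reaches} $Q$ if $d(f,g_Q)\leq(a+1)\cdot\rho(Q)$. In particular, if $B(e)$ meets $Q$, then the facility of $e$ reaches $Q$.

\begin{definition}[Claim]
A \emph{claim} by $S\subseteq F$ is a collection of cells, each assigned to a facility of $S$ that reaches it, such that no facility receives two cells with the same level and side. The system \emph{represents} $S$ if some claim by $S$ has value at least $w_i(I(S))$ in every coordinate $i$.
\end{definition}

The next proposition shows that the existence of a good claim is enough to compute a good set of centers.

\begin{proposition}\label{prop:paths}
Given an $(a,t)$-system with $N^{O(1)}$ cells, suppose that some independent set has a claim of value at least $(m_1,\ldots,m_c)$. Then a randomized algorithm with running time $N^{O(c)}$ finds an $\alpha$-feasible set with probability at least $9/10$, where
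\begin{equation}\label{eq:dilation}
\alpha=8t\cdot(a+1)-2.
\end{equation}
If all radii are equal, one may take $\alpha=2t\cdot(a+1)-1$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:paths}.
\end{proof}

The proof combines the path packing of \citet{BCCN21} with the determinant method for exact-weight problems \citep{CGM92}. Randomized exact-weight algorithms were previously applied to colorful clustering by \citet{AVZ22} and \citet{CS24}.

\subsection{One side per group}\label{sec:linear}

For one weight function, suitable cells come from the greedy rule of \citet{CKMN01}. Fix $u:C\to\mathbb{R}_{\geq0}$ and $\lambda\geq1$, and start with $U=C$. Among the ports $g$ for which $B(g,\lambda)\cap U$ is nonempty, choose one maximizing $u(B(g,\lambda)\cap U)$. Create the cell $B(g,3\lambda)\cap U$ with center $g$, remove it from $U$, and repeat until $U$ is empty. We call the result the \emph{$(u,\lambda)$-greedy partition}.

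Versions of the following exchange property appear in \citet{CLLW16} and \citet{AVZ22}. We include the short proof.

\begin{lemma}\label{lem:greedy}
For every finite indexed family $(e_z)$ of ports, the $(u,\lambda)$-greedy partition has a subcollection $\cA$ and an injective map $Q\mapsto z(Q)$ on $\cA$ such that $B(e_{z(Q)},\lambda)$ meets $Q$ for every $Q\in\cA$, and
\begin{equation}
u\Bigl(\bigcup\cA\Bigr)\geq u\Bigl(\bigcup_zB(e_z,\lambda)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Follow the construction, starting with $\cA=\varnothing$ and all indices unused. Let $W$ be the set of clients in $U$ that lie in the $\lambda$-ball of an unused index. We show that $u(\bigcup\cA)+u(W)$ never decreases, which suffices because $W$ is empty at the end.

Let $Q$ be the next cell, with center $g$, and let $T=B(g,\lambda)\cap U$. If $Q\cap W=\varnothing$, do nothing. If $T\cap W\neq\varnothing$, add $Q$ to $\cA$ and assign it to an unused index whose ball meets $T$. The part of that ball in $U$ lies in $Q$, so $W$ loses only $W\cap Q$. In the remaining case, add $Q$ to $\cA$ and assign it to an unused index $z$ whose ball meets $Q$. The first term increases by at least $u(W\cap Q)+u(T)$. The second decreases by at most $u(W\cap Q)+u(B(e_z,\lambda)\cap U)$, which is no larger by the choice of $g$.
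\end{proof}

\begin{theorem}\label{thm:linear}
Whenever a $1$-feasible set exists, a randomized algorithm with running time $N^{O(c)}$ finds a $(32c-2)$-feasible set with probability at least $9/10$. If all radii are equal, the set is $(8c-1)$-feasible.
\end{theorem}

\begin{proof}
Place the cells of the $(w_i,1)$-greedy partition on side $i$, and let them carry only group $i$. This is a $(3,c)$-system. Applying Lemma~\ref{lem:greedy} to $Z(S)$ on each side shows that it represents every $S\subseteq F$. The result follows from Proposition~\ref{prop:paths}.
\end{proof}

Theorem~\ref{thm:linear} gives a constant factor for each fixed $c$. By Equation~\eqref{eq:dilation}, a factor independent of $c$ follows if all groups can share a bounded number of sides.

\section{When two sides suffice}\label{sec:two}

Throughout this section, fix a set $S^*\subseteq F$ that is unknown to the algorithm, and write $Z=Z(S^*)$ and $I=I(S^*)$. A \emph{shift} is a map $\pi$ that sends each port $e\in Z$ of level $\rho$ to a port of the same level with $d(e,\pi(e))\leq4\rho$. Every shift satisfies $B(e)\subseteq B(\pi(e),5)$. Define the \emph{surplus} of group $i$ by
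\begin{equation}\label{eq:surplus}
s_i=\max_{\pi}\ w_i\Bigl(\bigcup_{e\in Z}B(\pi(e),5)\Bigr)-w_i(I)\geq0,
\end{equation}
and let
\begin{equation}\label{eq:constants}
\sigma_i=\max\{s_i,1\},\quad\varepsilon=\frac{1}{40c^3},\quad h=80{,}000\,c^5.
\end{equation}
We first construct a partition that loses less than $\varepsilon\sigma_i$ in every group (Section~\ref{sec:reduce}). We then recover these losses from the surpluses (Section~\ref{sec:recover}) and assemble the algorithm (Section~\ref{sec:algorithm}).

\subsection{Reducing the deficits}\label{sec:reduce}

In the proof of Lemma~\ref{lem:greedy}, a port may give up exactly as much weight as it gains. If the weight combines several groups, such trades can move coverage from one group to another without making any progress. We therefore modify the greedy rule so that each trade gains a fixed multiple of its loss.

Let $U\neq\varnothing$ be the set of remaining clients, and let $\mu:C\to\mathbb{R}_{\geq0}$. A \emph{$\mu$-step} creates a cell $Q$ with a \emph{core} $T\subseteq Q$ as follows. Among the ports whose balls meet $U$, choose $g$ maximizing $M=\mu(B(g)\cap U)$, and put $Q_0=B(g,3)\cap U$. If some port $g'$ satisfies
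\begin{equation}\label{eq:second}
B(g')\cap Q_0\neq\varnothing\quad\text{and}\quad\mu\bigl((B(g')\cap U)\setminus Q_0\bigr)>\tfrac23M,
\end{equation}
choose such a port. Otherwise, let $g'=g$. Set
\begin{equation}
T=\bigl(B(g)\cup B(g')\bigr)\cap U,\quad Q=\bigl(B(g,3)\cup B(g',3)\bigr)\cap U,
\end{equation}
and remove $Q$ from $U$. All ties are broken by a fixed order on the ports.

\begin{lemma}\label{lem:step}
Consider a $\mu$-step in which $g$ has level $\rho$, and let $U$ denote the remaining clients before the step. The cell $Q$ has diameter at most $10\rho$. Moreover, every port $e$ whose ball meets $Q$ has the following properties:
\begin{enumerate}
\item[(a)] If $B(e)$ meets $T$, then $B(e)\cap U\subseteq Q$.
\item[(b)] $\mu\bigl((B(e)\cap U)\setminus Q\bigr)\leq\frac23\mu(T)$.
\item[(c)] Some $\bar g\in\{g,g'\}$ satisfies $d(e,\bar g)\leq4\rho$ and $T\subseteq B(\bar g,5)$.
\end{enumerate}
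\end{lemma}

\begin{proof}
The ports $g$, $g'$, and $e$ have level $\rho$, and $d(g,g')\leq4\rho$. The diameter of $Q$ is therefore at most $3\rho+4\rho+3\rho$. If $B(e)$ meets $T$, then $e$ is within $2\rho$ of $g$ or $g'$, which gives (a). Since $B(e)$ meets $Q$, the port $e$ is within $4\rho$ of $g$ or $g'$. Both $B(g,5)$ and $B(g',5)$ contain $T$, which gives (c).

If no port satisfies \eqref{eq:second}, then $Q=Q_0$ and $\mu(T)=M$, so (b) holds. Otherwise, $\mu(T)\geq\frac53M$, while $\mu(B(e)\cap U)\leq M\leq\frac35\mu(T)$.
\end{proof}

The next proposition uses the margin in (b) to balance all groups within one partition.

\begin{proposition}\label{prop:balance}
For fixed $c$, one can compute in time $N^{O(c^5)}$ a list of partitions of $C$ in which every cell lies within one level $\rho$ and has diameter at most $10\rho$. For every $S^*$, some partition $\cQ$ in the list has a subcollection $\cJ$, with each of its cells assigned to a port of $Z$ whose ball meets it, such that
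\begin{equation}\label{eq:deficit}
w_i\Bigl(\bigcup\cJ\Bigr)>w_i(I)-\varepsilon\cdot\sigma_i,\quad i=1,\ldots,c.
\end{equation}
Apart from at most $h$ \emph{exceptional} ports, every port receives at most one cell.
\end{proposition}

\begin{proof}[Proof sketch]
Divide the construction into phases, each using one combination $\mu$ of the group weights. Track the deficit of group $i$ in units of $\sigma_i$, and choose $\mu$ from the gradient of an exponential potential, as in the multiplicative weights method \citep{AHK12}. A phase closes when its trades have gained a prescribed amount. The port in its last trade becomes exceptional and keeps its entire ball. By Lemma~\ref{lem:step}(b), each closed phase lowers the potential by a fixed amount. By Lemma~\ref{lem:step}(c), the potential is bounded below. Hence, there are at most $h$ closed phases, and their descriptions can be enumerated. Appendix~\ref{app:balance} contains the full proof.
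\end{proof}

The error in Equation~\eqref{eq:deficit} is proportional to the surplus, which may be much smaller than the quota. This is what makes exact recovery possible.

\subsection{Recovering the deficits}\label{sec:recover}

For each group $i$, let $\cH_i$ be the $(w_i,5)$-greedy partition. By Lemma~\ref{lem:greedy}, it can collect the entire surplus of group $i$. Using all these partitions would again require $c$ sides. However, only a small fraction of each surplus is needed, so we use them to coarsen a partition $\cQ$ from Proposition~\ref{prop:balance}.

Independently for every $Q\in\cQ$, choose a group $i$ uniformly at random. Then choose a client $j\in Q$ with probability $w_i(j)/w_i(Q)$, or an arbitrary client of $Q$ if $w_i(Q)=0$. Give $Q$ the label $(i,H)$, where $H\in\cH_i$ contains $j$. Let the \emph{supercell} $P_{i,H}$ be the possibly empty union of the cells labeled $(i,H)$. It has center $g_H$, carries all groups, and receives an independent uniformly random side in $\{1,2\}$.

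The supercells are disjoint. Since $H\subseteq B(g_H,15)$, the diameter bound gives
\begin{equation}\label{eq:radius}
Q\subseteq B(g_H,25)\quad\text{for every }Q\in\cQ\text{ that meets }H.
\end{equation}
Thus, the supercells form a $(25,2)$-system, which we call the \emph{random coarsening} of $\cQ$. For $G\subseteq F$, define
\begin{equation}
\Near(G)=\{j\in C:d(j,G)\leq51\rho_j\}.
\end{equation}
Every supercell reached by a facility $f$ is contained in $\Near(\{f\})$.

\begin{theorem}\label{thm:recover}
Let $\cQ$ be the partition that Proposition~\ref{prop:balance} provides for $S^*$. There is a set $G\subseteq S^*$ with $|G|\leq h+c$ such that, with probability at least $1/2$, the random coarsening of $\cQ$ admits a claim $\mathcal{P}$ by $S^*$ satisfying
\begin{equation}\label{eq:recover}
w_i\Bigl(\Near(G)\cup\bigcup\mathcal{P}\Bigr)\geq w_i(I),\quad i=1,\ldots,c.
\end{equation}
\end{theorem}

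\begin{proof}
See Appendix~\ref{app:recover}.
\end{proof}

Each port uses one side to keep the supercell containing its original cell, and the other to collect surplus. Because supercells are unions of original cells, an unsuccessful attempt to collect surplus costs nothing. The set $G$ handles the exceptional ports and the groups whose deficit can be recovered near a single facility. Guessing a few centers to compensate for a rounding loss is an idea of \citet{JSS22}.

\subsection{The complete algorithm}\label{sec:algorithm}

The preceding results give the following procedure.
\begin{enumerate}
\item \textit{Build the cell systems.} Compute the list in Proposition~\ref{prop:balance}, and draw a random coarsening of each partition.
\item \textit{Fix a few centers.} For each independent set $G$ with $|G|\leq h+c$, contract $G$ in the matroid, keeping its elements as loops. Reduce each quota $m_i$ by $w_i(\Near(G))$, and set the weights of the clients in $\Near(G)$ to zero.
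\item \textit{Select the remaining centers.} For each system and each $G$, apply Proposition~\ref{prop:paths} to the modified instance. If it returns $S'$, test whether $G\cup S'$ has the required feasibility in the original instance. Return any set that passes.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A representation of the contracted matroid is obtained by Gaussian elimination, so the running time is $N^{O(c^5)}$. Let $S^*$ be $1$-feasible, and consider the choices of $\cQ$ and $G$ in Theorem~\ref{thm:recover}. With probability at least $1/2$, some claim by $S^*$ satisfies Equation~\eqref{eq:recover}.

The supercells assigned to facilities in $G$ lie in $\Near(G)$ and have modified weight zero. Removing them leaves a claim by $S^*\setminus G$ that meets the modified quotas. The set $S^*\setminus G$ is independent in the contracted matroid. Proposition~\ref{prop:paths}, with $a=25$ and $t=2$, therefore finds a $414$-feasible set $S'$ for the modified instance with probability at least $9/10$. For equal radii, the factor is $103$.

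The set $G\cup S'$ is independent in the original matroid, and every $j\in\Near(G)$ satisfies $d(j,G)\leq102\,r_j$. Hence, $G\cup S'$ meets the original quotas with the stated factor. One run succeeds with probability at least $9/20$, and two independent runs succeed with probability greater than $1/2$.
\end{proof}

\section{Why one cell system is not enough}\label{sec:why}

The system in Theorem~\ref{thm:linear} represents all sets of facilities at once, whereas Theorem~\ref{thm:main} tries many systems. The next proposition shows that no single system with parameters independent of $c$ has the former property.

\begin{proposition}
For all positive integers $a$ and $t$, there is an instance with equal radii for which no $(a,t)$-system represents every singleton set of facilities.
\end{proposition}

\begin{proof}
Take a connected $2t$-regular graph of girth greater than $a+2$, which exists by \citet{ES63}. Let its vertices be the facilities, and place a client at the midpoint of each edge, at distance one from both endpoints. Use the shortest-path metric and unit radii, and let each client form its own group.

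Suppose that an $(a,t)$-system represents every singleton. Each client then lies in a unique cell carrying its group, which we call its home. A facility must claim the homes of all its incident edges, so these edges have at most $t$ homes. Hence, there are at most $t\cdot|F|=|C|$ pairs consisting of a facility and the home of one of its edges.

On the other hand, the edges with a given home have their endpoints within $(a+1)/2$ graph edges of its center. By the girth condition, they form a forest. A nonempty forest touches more vertices than it has edges. Summing over the homes gives more than $|C|$ pairs, a contradiction.
\end{proof}

\section{Individual guarantees through lotteries}\label{sec:lottery}

Group quotas do not prevent the same client from being discarded every time. Stochastic clustering addresses this by giving each client a probability of service \citep{HLPST19}, and \citet{AAKZ22} combined such probabilities with group quotas for a common radius. Following their approach of encoding the probabilities by one additional weighted group, we obtain a guarantee for arbitrary radii.

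\begin{corollary}\label{cor:lottery}
Fix $c$, and let rational numbers $q_j\in[0,1]$ be given. Suppose that some distribution over $1$-feasible sets satisfies $\Pr[d(j,S)\leq r_j]\geq q_j$ for every client $j$. For every $\xi>0$, a randomized algorithm running in time polynomial in the input length and $1/\xi$ finds, with probability at least $1/2$, a distribution over $414$-feasible sets such that
\begin{equation}
\Pr[d(j,S)\leq414\,r_j]\geq q_j-\xi,\quad j\in C.
\end{equation}
\end{corollary}

\begin{proof}
We use the approachability argument of \citet{Bla56}. Let $n=|C|$, run $L=\lceil3n/\xi^2\rceil$ rounds, and maintain numbers $D_j$, initially zero. Write $D_j^+=\max\{D_j,0\}$.

In each round, add a group with weights $u_j=\lceil D_j^+\rceil$ and quota $\lceil\sum_ju_jq_j\rceil$. By averaging and integrality, some $1$-feasible set of the original instance also meets this quota. Apply Theorem~\ref{thm:main} to the $c+1$ groups, with failure probability reduced to $1/(2L)$. Let $x_j\in\{0,1\}$ indicate whether the returned set is within $414\,r_j$ of $j$, and add $q_j-x_j$ to $D_j$. Since $u_j\leq L$, every call takes polynomial time.

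If the call succeeds, then $\sum_ju_j\cdot(q_j-x_j)\leq0$, and hence $\sum_jD_j^+\cdot(q_j-x_j)\leq n$. Since $\bigl((D+v)^+\bigr)^2\leq(D^++v)^2$ for all real $D$ and $v$, the sum $\sum_j(D_j^+)^2$ increases by at most $3n$. After $L$ successful rounds, $D_j/L\leq\sqrt{3n/L}\leq\xi$. The uniform distribution on the returned sets has the required property.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every fixed number of groups, individual radii and group quotas can be satisfied up to a constant factor in distance without exceeding the budget of centers. The factor is bounded independently of the number of groups, and the same holds under linear matroid constraints. The proof measures each group's loss against the surplus near an optimal solution, makes all these relative losses small with a bounded number of guesses, and then recovers them by coarsening.

We have not optimized the constants, and a large gap remains between our factors and the lower bound of $3$. It also remains open whether an absolute constant can be obtained deterministically, in time $N^{O(c)}$, or for matroids given by an independence oracle.

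\appendix

\section{Proofs in Section~\ref{sec:cells}}

\subsection{Proof of Proposition~\ref{prop:paths}}\label{app:paths}

Call the pair consisting of a cell's level and side its \emph{layer}. Order the layers first by increasing level and then by side. Construct a directed acyclic graph whose vertex set $V$ consists of the facilities and the cells. It has an arc $(f,Q)$ if $f$ reaches $Q$. It has an arc $(Q,Q')$ if the layer of $Q$ strictly precedes that of $Q'$ and some facility reaches both cells.

A \emph{packing} from a basis $S$ of the matroid is a family of vertex-disjoint directed paths, one starting at each facility of $S$. A path may consist of its first vertex alone. The packing is \emph{good} if the cells on its paths have value at least $(m_1,\ldots,m_c)$.

\paragraph{A good packing exists.}
In the assumed claim, the cells assigned to a facility $f$ have distinct layers and are all reached by $f$. In increasing order of layer, they form a path starting at $f$. The paths of different facilities are disjoint. Extending the independent set to a basis with one-vertex paths gives a good packing.

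\paragraph{Every good packing gives a feasible set.}
Let $f,Q_1,\ldots,Q_q$ be an initial segment of a path, let $j\in Q_q$, and write $\rho=\rho_j$. Put $f_0=f$. For $1\leq\ell<q$, choose a facility $f_\ell$ that reaches both $Q_\ell$ and $Q_{\ell+1}$. Then
\begin{equation}
d(f_{\ell-1},f_\ell)\leq2(a+1)\cdot\rho(Q_\ell)\quad\text{and}\quad d(f_{q-1},j)\leq(2a+1)\cdot\rho.
\end{equation}
Among $Q_1,\ldots,Q_{q-1}$, at most $t-1$ cells have level $\rho$, and at most $t$ have any given smaller level. Their levels therefore sum to at most $(2t-1)\cdot\rho$. Hence,
\begin{equation}
d(f,j)\leq\bigl(4t\cdot(a+1)-1\bigr)\cdot\rho\leq\bigl(8t\cdot(a+1)-2\bigr)\cdot r_j.
\end{equation}
For equal radii, the levels sum to at most $(t-1)\cdot\rho$ and $\rho=r_j$, which gives the factor $2t\cdot(a+1)-1$. Since the cells carrying any one group are disjoint, the basis of a good packing is $\alpha$-feasible.

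\paragraph{Detecting a good packing.}
Let $k$ be the rank of the matroid, and let $\mathbf{M}$ be a representing matrix with $k$ rows. If $k=0$, return the empty set. Otherwise, introduce variables $y_1,\ldots,y_c$ and a variable $x_b$ for each arc $b$. Give an arc $b$ entering a cell of value $v$ the weight $x_b\cdot y^v$, where $y^v=\prod_iy_i^{v_i}$. The weight of a path is the product of its arc weights.

Let $\mathbf{P}$ be the $F\times V$ matrix whose entry $(f,z)$ is the total weight of all paths from $f$ to $z$. Let $\mathbf{\Gamma}$ be a $V\times k$ matrix of distinct new variables. The Cauchy--Binet formula gives
\begin{equation}\label{eq:det}
\det(\mathbf{M}\mathbf{P}\mathbf{\Gamma})=\sum_{\substack{S\subseteq F,\ V'\subseteq V\\|S|=|V'|=k}}\det(\mathbf{M}_S)\cdot\det(\mathbf{P}_{S,V'})\cdot\det(\mathbf{\Gamma}_{V'}).
\end{equation}
By the Lindstr\"om--Gessel--Viennot lemma for acyclic graphs \citep{Lin73,GV85}, $\det(\mathbf{P}_{S,V'})$ is the signed sum of the weights of all families of $k$ vertex-disjoint paths from $S$ to $V'$.

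Different families do not cancel in Equation~\eqref{eq:det}. Indeed, the $\mathbf{\Gamma}$-variables of a monomial determine $V'$, and its $x$-variables determine the arcs. Tracing these arcs backward from $V'$ recovers all paths, including those with one vertex. Thus, the coefficient of $y^v$ is a nonzero polynomial in $x$ and $\mathbf{\Gamma}$ exactly when a packing of value $v$ exists. This coefficient has degree at most $2|V|$. The determinant has degree at most $w_i(C)\leq N$ in $y_i$.

Substitute independent uniform values for $x$ and $\mathbf{\Gamma}$ from a set of $20|V|\cdot(|F|+1)$ field elements. Over a small finite field, first pass to a sufficiently large extension. The matrix $\mathbf{P}$ can be evaluated by dynamic programming on the acyclic graph, so interpolation at $(N+1)^c$ points gives all coefficients in $y$. The test passes if the coefficient of some $y^v$ with $v\geq(m_1,\ldots,m_c)$ is nonzero. It never passes in the absence of a good packing. A nonzero polynomial of degree $D$ vanishes with probability at most $D/L$ when its variables are drawn uniformly from $L$ values \citep{Sch80}. The test therefore misses an existing good packing with probability at most $1/(10(|F|+1))$.

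\paragraph{Finding its basis.}
Consider the facilities in turn. Set the corresponding column of $\mathbf{M}$ to zero, and keep the change if a fresh test passes. With probability at least $9/10$, all tests are correct. The facilities that remain then contain the basis $S$ of a good packing. Every facility outside $S$ was removed, because the same packing was available when that facility was tested. Hence, the remaining set is $S$. The total running time is $N^{O(c)}$. \qed

\section{Proofs in Section~\ref{sec:two}}

\subsection{Proof of Proposition~\ref{prop:balance}}\label{app:balance}

\subsubsection{The list of partitions}

A \emph{schedule} consists of a vector $\hat\sigma\in\{1,\ldots,N\}^c$, at most $h$ \emph{closed phases}, and one \emph{final phase}. Each phase specifies a vector $p$ whose $c$ entries are multiples of $1/10$ between $1$ and $\lceil\mathrm{e}^{10c}\rceil$. The phase performs $\mu$-steps with
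\begin{equation}\label{eq:mu}
\mu(j)=\sum_{i=1}^cp_i\cdot\frac{w_i(j)}{\hat\sigma_i}.
\end{equation}
A closed phase also specifies its number of steps, which is at most $|C|$, and a port $e$. After its last step, the set $B(e)\cap U$, if nonempty, is removed as one additional cell. The final phase continues until $U$ is empty. The construction starts with $U=C$ and stops whenever $U$ becomes empty.

For fixed $c$, there are $N^{O(c^5)}$ schedules. Each gives a partition, and Lemma~\ref{lem:step} gives the required diameter bound. It remains to construct a schedule that works for $S^*$. Since $s_i\leq w_i(C)\leq N$, we may take $\hat\sigma=\sigma$.

\subsubsection{Assigning the cells}

We build $\cJ$ along with the schedule. A port of $Z$ is \emph{unused} until it receives a cell. Let $W$ be the set of clients in $U$ that lie in the ball of an unused port. We also maintain a set $R\subseteq\bigcup\cJ$, initially empty, and put $K=R\cup W$. Initially, $K=I$. At all times, $R\cap U=\varnothing$.

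When a step creates a cell $Q$ with core $T$, we consider three cases.
\begin{itemize}
\item If $Q\cap W=\varnothing$, leave $Q$ unassigned. The set $K$ does not change.
\item If $T\cap W\neq\varnothing$, add $Q$ to $\cJ$, assign it to an unused port whose ball meets $T$, and add $Q\cap W$ to $R$. By Lemma~\ref{lem:step}(a), the set $K$ does not change.
\item Otherwise, add $Q$ to $\cJ$, assign it to an unused port $e$ whose ball meets $Q$, and add $(Q\cap W)\cup T$ to $R$. We call this step a \emph{trade}. The set $K$ gains $T$, which was disjoint from it, and loses a subset of $(B(e)\cap U)\setminus Q$. By Lemma~\ref{lem:step}(b), the loss has $\mu$-weight at most $\frac23\mu(T)$.
\end{itemize}

Let $\theta=400c^4$ and $\eta=1/(20\theta)$. We close the current phase at the first trade after which the cores gained in that phase have total $\mu$-weight at least $\eta$. The port $e$ of this trade is the port specified by the phase, and we declare it exceptional. The additional cell formed by the rest of its ball, if nonempty, is also placed in $\cJ$, assigned to $e$, and added to $R$. Consequently, the last trade of a closed phase causes no loss. A phase in which $U$ becomes empty before the threshold is reached is the final phase.

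Define the normalized deficits by
\begin{equation}
\delta_i=\frac{w_i(I)-w_i(K)}{\sigma_i},\quad i=1,\ldots,c.
\end{equation}

\begin{lemma}\label{lem:lower}
At all times, $\delta_i\geq-1$ for every $i$.
\end{lemma}

\begin{proof}
The set $K$ is contained in the union of $I$ and the cores gained in trades. Each port takes part in at most one trade. For a port $e$ that has traded, let $\pi(e)$ be the port $\bar g$ in Lemma~\ref{lem:step}(c). For every other port, let $\pi(e)=e$. Then $\pi$ is a shift and $K\subseteq\bigcup_{e\in Z}B(\pi(e),5)$. Equation~\eqref{eq:surplus} gives $w_i(K)\leq w_i(I)+\sigma_i$.
\end{proof}

\subsubsection{Choosing the weights}

Define
\begin{equation}
\varphi(x)=\begin{cases}x,&x\leq0,\\(\mathrm{e}^{\theta x}-1)/\theta,&x>0,\end{cases}
\qquad\text{and}\qquad
\Phi=\sum_{i=1}^c\varphi(\delta_i).
\end{equation}
The derivative $\varphi'(x)=\mathrm{e}^{\theta\max\{x,0\}}$ is at least one. It changes by a factor of at most $\mathrm{e}^{1/20}$ when $x$ changes by at most $\eta$. Initially, $\Phi=0$, and Lemma~\ref{lem:lower} gives $\Phi\geq-c$ throughout.

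Since $\theta\varepsilon=10c$ and $\mathrm{e}^{10c}\geq(2\mathrm{e}c)^5>4000c^5$, we have $\varphi(\varepsilon)>c$. If $\Phi\leq0$, then Lemma~\ref{lem:lower} gives $\varphi(\delta_i)\leq c-1$. Therefore,
\begin{equation}\label{eq:small}
\Phi\leq0\quad\Longrightarrow\quad\delta_i<\varepsilon\quad(i=1,\ldots,c).
\end{equation}

Suppose that a phase starts with $\Phi\leq0$. Choose $p_i$ by rounding $\varphi'(\delta_i)$ up to a multiple of $1/10$. By \eqref{eq:small}, this choice is permitted in a schedule, and
\begin{equation}\label{eq:rounding}
\tfrac{10}{11}\,p_i\leq\varphi'(\delta_i)\leq p_i.
\end{equation}

\begin{lemma}\label{lem:progress}
With this choice, a closed phase decreases $\Phi$ by at least $\eta/10$, and the final phase does not increase $\Phi$.
\end{lemma}

\begin{proof}
Let $\delta$ be the deficit vector at the start of the phase. Let $\gamma_i$ and $\beta_i$ be the total $w_i$-weights gained and lost by $K$ during the phase, each divided by $\sigma_i$. The phase ends with deficit vector $\delta+\beta-\gamma$. By Equation~\eqref{eq:mu}, its total $\mu$-gain is $p\cdot\gamma$ and its total $\mu$-loss is $p\cdot\beta$.

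Put $\tau=\min\{p\cdot\gamma,\eta\}$. In a closed phase, $\tau=\eta$, the last trade has no loss, and the earlier trades gain less than $\eta$. In the final phase, $\tau=p\cdot\gamma$. In both cases,
\begin{equation}
p\cdot\beta\leq\tfrac23\tau.
\end{equation}
Scale $\gamma$ down to a vector $\bar\gamma$ with $0\leq\bar\gamma\leq\gamma$ and $p\cdot\bar\gamma=\tau$. Since $p_i\geq1$, all entries of $\beta$ and $\bar\gamma$ lie in $[0,\eta]$.

Move from $\delta_i$ first down by $\bar\gamma_i$ and then up by $\beta_i$. Both moves stay within $\eta$ of $\delta_i$. The monotonicity of $\varphi$ and Equation~\eqref{eq:rounding} give
\begin{equation}
\varphi(\delta_i+\beta_i-\gamma_i)-\varphi(\delta_i)\leq\mathrm{e}^{1/20}\,p_i\beta_i-\tfrac{10}{11}\,\mathrm{e}^{-1/20}\,p_i\bar\gamma_i.
\end{equation}
Summing over $i$, the change in $\Phi$ is at most
\begin{equation}
\Bigl(\tfrac23\,\mathrm{e}^{1/20}-\tfrac{10}{11}\,\mathrm{e}^{-1/20}\Bigr)\cdot\tau\leq-\frac{\tau}{10},
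\end{equation}
which proves both statements.
\end{proof}

By induction, every phase starts and ends with $\Phi\leq0$. Since $\Phi\geq-c$, Lemma~\ref{lem:progress} bounds the number of closed phases by $10c/\eta=h$. We have therefore described a schedule in the list, and it has at most $h$ exceptional ports. At the end, $W=\varnothing$ and $K\subseteq\bigcup\cJ$, so \eqref{eq:small} gives Equation~\eqref{eq:deficit}. \qed

\subsection{Proof of Theorem~\ref{thm:recover}}\label{app:recover}

Let $\cJ$ be the subcollection in Proposition~\ref{prop:balance}, and write $J=\bigcup\cJ$ and $\Delta_i=w_i(I)-w_i(J)$. Call group $i$ \emph{deficient} if $\Delta_i>0$. For such a group, integrality and Equation~\eqref{eq:deficit} give $1\leq\Delta_i<\varepsilon\sigma_i$. Hence, $\sigma_i=s_i$ and
\begin{equation}\label{eq:Delta}
\Delta_i<\varepsilon s_i.
\end{equation}

Call a deficient group \emph{concentrated} if some $f\in S^*$ satisfies $w_i(\Near(\{f\})\setminus J)\geq\Delta_i$, and \emph{diffuse} otherwise. Let $G$ contain one such facility for each concentrated group, together with the facilities of all exceptional ports. Then $|G|\leq h+c$. Every diffuse group satisfies
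\begin{equation}\label{eq:diffuse}
w_i\bigl(\Near(\{f\})\setminus J\bigr)<\varepsilon s_i,\quad f\in S^*.
\end{equation}

We use the following form of Chebyshev's inequality. If $X$ is a sum of independent random variables in $[0,b]$ and $\mathbb{E}X\geq m>0$, then $\operatorname{Var}X\leq b\cdot\mathbb{E}X$, and hence
\begin{equation}\label{eq:cheb}
\Pr[X<m/2]\leq\frac{4b}{m}.
\end{equation}

\paragraph{The available surplus.}
Fix a diffuse group $i$, and let $\pi_i$ attain the maximum in Equation~\eqref{eq:surplus}. Apply Lemma~\ref{lem:greedy} to $\cH_i$ and the family $(\pi_i(e))_{e\in Z}$. It gives a subcollection $\cA_i\subseteq\cH_i$ of total $w_i$-weight at least $w_i(I)+s_i$. Since $w_i(J)<w_i(I)$,
\begin{equation}\label{eq:available}
w_i\Bigl(\bigl(\textstyle\bigcup\cA_i\bigr)\setminus J\Bigr)\geq s_i.
\end{equation}
It also gives ports $e(i,H)\in Z$, distinct for distinct $H\in\cA_i$, such that $B(\pi_i(e(i,H)),5)$ meets $H$. If $H$ has level $\rho$, then $d(e(i,H),g_H)\leq(4+5+15)\cdot\rho$. Thus, the facility $f$ of $e(i,H)$ reaches $P_{i,H}$, and $B(g_H,25)\subseteq\Near(\{f\})$. By Equation~\eqref{eq:diffuse},
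\begin{equation}\label{eq:atoms}
w_i\bigl(B(g_H,25)\setminus J\bigr)<\varepsilon s_i,\quad H\in\cA_i.
\end{equation}

\paragraph{The random labels.}
Define
\begin{equation}
X_i=\sum_{H\in\cA_i}w_i(P_{i,H}\setminus J).
\end{equation}
A cell $Q\in\cQ\setminus\cJ$ contributes $w_i(Q)$ to $X_i$ if it chooses group $i$ and a client of $\bigcup\cA_i$, and it contributes zero otherwise. Its expected contribution is $w_i(Q\cap\bigcup\cA_i)/c$. Equation~\eqref{eq:available} therefore gives $\mathbb{E}X_i\geq s_i/c$. The contributions are independent, and Equations~\eqref{eq:radius} and \eqref{eq:atoms} bound each of them by $\varepsilon s_i$. By Equation~\eqref{eq:cheb},
\begin{equation}\label{eq:first}
\Pr\Bigl[X_i<\frac{s_i}{2c}\Bigr]\leq4\varepsilon c.
\end{equation}

\paragraph{The claim.}
Now fix the labels. If a nonexceptional port $e$ received a cell of $\cJ$, let $P(e)$ be the supercell containing that cell. The ball $B(e)$ meets $P(e)$, so the facility of $e$ reaches it. Call these supercells \emph{required}. Include each required supercell in the claim, assigning it to one port $e$ for which it equals $P(e)$.

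For the analysis only, give each port $e\in Z$ an independent uniformly random group $\chi(e)$. Let $i$ be diffuse, let $H\in\cA_i$, and suppose that $P_{i,H}$ is not required. With $e=e(i,H)$, include $P_{i,H}$ and assign it to $e$ if both of the following conditions hold:
\begin{itemize}
\item $\chi(e)=i$;
\item $P(e)$ is undefined, or $P(e)$ and $P_{i,H}$ lie on different sides.
\end{itemize}
A port receives at most one required and one other supercell, and if it receives both, they lie on different sides. Each supercell has the level of its port. Passing from ports to their facilities therefore gives a claim $\mathcal{P}$ by $S^*$.

Every cell of $\cJ$ assigned to a nonexceptional port lies in a required supercell. Every cell of level $\rho$ assigned to an exceptional port lies within $11\rho$ of $G$. Hence, $J\subseteq\Near(G)\cup\bigcup\mathcal{P}$. Equation~\eqref{eq:recover} follows for all groups that are not deficient, and, by the choice of $G$, for all concentrated groups.

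\paragraph{The random sides.}
For a diffuse group $i$, let $Y_i$ be the sum of $w_i(P_{i,H}\setminus J)$ over those $H\in\cA_i$ for which $P_{i,H}\in\mathcal{P}$. Condition on the labels and on the sides of the required supercells. The ports $e(i,H)$ are distinct for this fixed $i$, and the sides of the remaining supercells are independent. The events $P_{i,H}\in\mathcal{P}$ are therefore independent, and each has probability at least $1/(2c)$.

If $X_i\geq s_i/(2c)$, then $Y_i$ has conditional mean at least $s_i/(4c^2)$. Equation~\eqref{eq:atoms} bounds each summand by $\varepsilon s_i$. By Equation~\eqref{eq:cheb}, the conditional probability that $Y_i<s_i/(8c^2)$ is at most $16\varepsilon c^2$.

Combining this bound with Equation~\eqref{eq:first}, the probability that some diffuse group has $Y_i<s_i/(8c^2)$ is at most
\begin{equation}
c\cdot(4\varepsilon c+16\varepsilon c^2)\leq20\varepsilon c^3=\frac12.
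\end{equation}
Outside this event, Equation~\eqref{eq:Delta} gives $Y_i\geq s_i/(8c^2)\geq\varepsilon s_i>\Delta_i$ for every diffuse group. The clients counted by $Y_i$ lie in $\bigcup\mathcal{P}$ and outside $J$, so Equation~\eqref{eq:recover} holds for all groups.

Finally, $\chi$ does not affect the random coarsening. The probability that the coarsening admits a suitable claim is at least the probability that the claim constructed above is suitable, and is therefore at least $1/2$. \qed

\end{document}
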